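\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsfonts,amsmath}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Convergence to Efficiency Is Undecidable\\ in Periodic Markets with Memory-One Traders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the pursuit of profit makes a market efficient. We use the model of Hasanhodzic, Lo, and Viola: returns follow a periodic pattern, and in each round the orders of an optimal memory-$m$ strategy, which abstains when indifferent, are subtracted from the returns. We prove that on integer patterns this process is Turing complete for every $m\ge1$. Hence it is undecidable whether a market ever becomes efficient, and a market that does may first go through a bubble whose height and duration have no computable bound. This persists under every rational transaction cost below $1/2$ per order, whereas any cost of at least $1/2$ makes every integer pattern $x$ efficient within $\|x\|_1$ rounds. Below the threshold we also show that (1) among the populations of $r$ simultaneous traders with memories in $\{D,\ldots,2D-1\}$, those that make a market efficient can form any prescribed set, and (2) if strategies are paid in dollars rather than for correct signs, then convergence to efficiency is PSPACE-complete.
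\end{abstract}

\section{Introduction}

The efficient market hypothesis of Samuelson (1965) and Fama (1970) describes a state in which past prices offer no profit. The usual argument for the hypothesis describes a process: traders find a regularity, they trade on it, and their trades erase it. For the argument to support the hypothesis, the process has to reach the state.

Hasanhodzic, Lo, and Viola (2009), henceforth HLV, made both the state and the process precise for traders with bounded resources. They call a market efficient for memory $m$ if no strategy that looks at the last $m$ returns can profit, and they let optimal strategies reshape the market one after another. They found that this evolution can inflate bubbles, and they compared it to Conway's Game of Life. Their paper closes with three questions. How many rounds are needed to get from one pattern to another? How does this depend on memory? How does it depend on the simultaneous presence of different memories?

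\subsection{Our Contribution}

We answer these questions in the worst case. The answers come from showing that the comparison with Life is accurate in a strong sense: like Life, the HLV market is a universal computer. This is so even when traders remember a single return.

\paragraph{The model and our results:}
Returns repeat a finite pattern of integers. Each day a strategy places an order in $\{-1,0,1\}$ based on the previous $m$ returns. It wins a point if the order has the sign of the next return and loses a point if it has the opposite sign. It also pays a rational cost $c$ per nonzero order; the HLV model has $c=0$. In one round, the orders of the optimal strategy are subtracted from the returns. As HLV suggest, ties are resolved in favor of not trading.

For an example, take $m=1$ and the pattern $[0,0,1]$. A zero is followed once by $0$ and once by $1$, so if $c<1/2$ it pays to buy after a zero. This removes one opportunity and creates another:
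$$[0,0,1]\ \to\ [0,-1,0]\ \to\ [1,0,0]\ \to\ \cdots$$
The third pattern is a rotation of the first, so this market never becomes efficient.

\medskip
Our main question is: \textbf{when does optimal trading lead to an efficient market, and what can happen on the way?} We prove the following.

\begin{enumerate}
\item \emph{Convergence is undecidable.} For every $m\ge1$ and $c<1/2$, the evolution simulates any counter machine, and it reaches an efficient pattern exactly when the machine halts (Theorem~\ref{t-sim}). Even among patterns of one fixed length that all end at the same efficient pattern, there is no computable bound on the number of rounds or on the height of the bubble along the way (Theorem~\ref{t-bubble}). This survives independent, identically distributed, symmetric noise of magnitude less than $1/2$ (Claim~\ref{c-noise}).

\item \emph{The dependence on memory is arbitrary.} Let $c<1/2$, and let $r$ traders with memories in $\{D,\ldots,2D-1\}$ act simultaneously. For any set of such populations there is a pattern that these populations make efficient and that all the others inflate without bound (Theorem~\ref{t-pop}).

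\item \emph{The threshold $c=1/2$ is sharp.} If $c\ge1/2$, successive profitable strategies, of any memories, exhaust an integer pattern $x$ within $\|x\|_1$ rounds (Theorem~\ref{t-cost}).

\item \emph{Dollar profits have the same threshold.} Suppose that an order earns the return itself rather than its sign. For $c\ge1/2$ the market is efficient within $\|x\|_2^2$ rounds. For every $m\ge1$ and $c<1/2$, deciding whether it becomes efficient is PSPACE-complete (Theorems~\ref{t-cost} and~\ref{t-dollar}).
\end{enumerate}

The traders in these results are not programmed. Each one tallies what followed each window of returns and bets accordingly. The whole program lies in the initial returns. Our patterns are specially built, and we make no claim about typical ones.

\subsection{More related work}

The closest work is HLV, whose evidence on the long run consists of examples and simulations. We know of no earlier hardness result for their model. The speed of the approach to efficiency has been estimated in other models, notably by Farmer (2002), who attributes its slowness to the time needed to test strategies and to raise capital.

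A second line of work concerns the complexity of prediction. Aspnes et al.\ (2001) show that forecasting is hard in a market with many strategies, and they encode the hard instance in the strategies and the price history. Maymin (2011) relates the search for a profitable strategy to the P versus NP question, and Weinberger (2026) gives a PSPACE-completeness result for order routing. Isasa Mart\'in (2022) treats market models as computational systems and asks whether the stabilization of prices can be predicted. Svozil (2026) shows that future profits and price events are undecidable when the trader or the price generator is an arbitrary program. In our setting the trading rule is fixed, and both finding the optimal strategy and testing a given pattern for efficiency are easy. The hardness comes only from the feedback of optimal trades on returns.

Finally, universality is known for Life (Berlekamp, Conway, and Guy, 1982), for suitably designed piecewise affine maps (Moore, 1990; Koiran, Cosnard, and Garzon, 1994), and for replicator dynamics in games (Andrade, Frongillo, and Piliouras, 2023). We follow the familiar plan of simulating the counter machines of Minsky (1967); the work lies in building the components out of returns. Our upper bounds use known ideas, namely a potential argument and the perceptron cycling theorem of Block and Levin (1970), which Amaldi and Hauser (2005) made quantitative.

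\paragraph{Organization.} Section~\ref{s-model} defines the model and Section~\ref{s-sim} proves the simulation theorem. Section~\ref{s-long} derives the results on long-run behavior, and Section~\ref{s-conc} concludes.

\section{Market patterns and their evolution}\label{s-model}

We recall the definitions of HLV, adding a transaction cost and a choice of payoff. A \emph{pattern} is a sequence $x=[x_1,\ldots,x_p]$ of returns, with indices taken modulo $p$. Returns are integers unless we say otherwise. A \emph{memory-$m$ strategy} is a map $s:\mathbb R^m\to\{-1,0,1\}$. The \emph{window} of position $i$ is $(x_{i-m},\ldots,x_{i-1})$, and the \emph{order} $s_i$ is the value of $s$ on this window.

\begin{definition}[Gain and efficiency]
Let $c\ge0$ be rational. Let $\phi$ be either the \emph{sign payoff} $\phi(u)=\sign(u)$, with $\sign(0)=0$, or the \emph{dollar payoff} $\phi(u)=u$. The \emph{gain} of $s$ over $x$ is
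$$\sum_{i=1}^p \big(s_i\,\phi(x_i)-c\,|s_i|\big).$$
The pattern is \emph{efficient} for memory $m$ if no memory-$m$ strategy has positive gain.
\end{definition}

The gain used by HLV is the sign payoff with $c=0$.

\begin{definition}[Evolution]
A strategy $s$ \emph{evolves} $x$ into $[x_1-s_1,\ldots,x_p-s_p]$. In each round of the \emph{memory-$m$ evolution}, the current pattern is evolved by a memory-$m$ strategy that has maximum gain and, subject to this, the fewest nonzero orders. Round $t$ leads from time $t$ to time $t+1$, starting at time $0$.
\end{definition}

A round has a simple description. Group the positions into \emph{classes} according to their windows. The \emph{vote} of a class $C$ is $\phi(C)=\sum_{i\in C}\phi(x_i)$. The gain is a sum over classes, and each class can be optimized separately. Therefore
\begin{equation}\label{e-rule}
\text{$C$ \emph{moves} by $-\sign\phi(C)$ if $|\phi(C)|>c\,|C|$, and otherwise $C$ \emph{stays}.}
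\end{equation}
Here moving by $d$ means that $d$ is added to every return in the class.\footnote{HLV also describe the optimal strategy as buying when more than half of the returns in a class are positive. This agrees with their definition of gain when no return is zero. We follow the definition. Claim~\ref{c-noise} carries the undecidability result over to random patterns in which no return is ever zero.} A pattern is efficient exactly when every class stays. The preference for fewer orders matters only at a \emph{tie}, that is, when $|\phi(C)|=c|C|$.

\section{Markets that compute}\label{s-sim}

A \emph{counter machine} $M$ has finitely many registers holding nonnegative integers, and a program of $|M|$ instructions. An \emph{update} adds $1$ or $-1$ to a register and jumps to a given instruction. A \emph{test} jumps to one of two instructions according to whether a register is positive or zero. There is one \emph{halt} instruction. We assume that $-1$ is added only to positive registers, and that halting is preceded by loops that empty all the registers. In particular, every register is tested somewhere. Every recursively enumerable set is the set of inputs on which some counter machine halts (Minsky, 1967).

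\begin{theorem}[Simulation]\label{t-sim}
Fix $m\ge1$, a rational $c\in[0,1/2)$, and either payoff. Given a counter machine $M$, one can compute in polynomial time two integer patterns $x,y$ of the same length, with polynomially bounded entries, and disjoint nonempty sets of positions $I_R$, one for each register $R$, with the following properties.

Take any input to $M$. For the dollar payoff, assume that on this input all registers stay in $\{0,1\}$. For each $R$, add twice the initial content of $R$ to the entries of $x$ in $I_R$, and run the memory-$m$ evolution.
\begin{enumerate}
\item[(i)] If $M$ performs at least $k$ updates and tests, then at some time $t_k$ with $k\le t_k=O(k|M|)$ the pattern is inefficient, and the entries in each $I_R$ equal twice the content of $R$ after $k$ steps.
\item[(ii)] If $M$ halts, the evolution reaches $y$, which is efficient. Otherwise it never reaches an efficient pattern.
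\item[(iii)] If $c>0$, no tie ever occurs.
\end{enumerate}
\end{theorem}

Informally, a return has two roles when $m=1$. It votes in its own class, and it determines the class of the next return. So when one class moves, it transfers voters between other classes. We balance classes so finely that a few voters decide whether they move, and we arrange for each such move to be undone in the next round. The undoing is done by zeros, as in the example $[0,0,1]$: a move turns them into voters for the opposite move. They can prevail because $c<1/2$.

The rest of this section proves the theorem. Constants in $O(\cdot)$ may depend on $m$ and $c$.

\subsection{From patterns to boards}

We first replace patterns by an object that is easier to design. Call an integer an \emph{address} if it is at most $-10$.

\begin{definition}[Board]
A \emph{board} is a finite list of integer words of the forms $(a,u)$ and $(a,\pi,u)$. The first entry of a word never changes. The other entries are \emph{cells}, and a cell is \emph{at} the number that precedes it in its word. In one round, for all $a$ simultaneously, the cells at $a$ form a class and obey rule~\eqref{e-rule}. The board is \emph{clean} if the last entry of each word is not an address and all other entries are addresses.
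\end{definition}

In a word $(a,u)$ we call $u$ a \emph{resident} of $a$. In a word $(a,\pi,u)$ we call $\pi$ a \emph{pointer} and $u$ a \emph{rider carried by $a$}. When the class at $a$ moves, the pointer changes, and so the rider is taken to an adjacent address.

To \emph{encode a board with spacing $D$}, replace each word $(a,\ldots,u)$ by the sequence $0,a,\ldots,u,0,-a$, concatenate these sequences, and then insert $D-1$ zeros, called \emph{fillers}, after every entry.

\begin{claim}\label{c-board}
If $D\le m<2D$, one round of the memory-$m$ evolution takes the encoding of a clean board to the encoding of the next board.
\end{claim}
\begin{proof}
Among the $D$ entries before any position, at most one is an address. If there is one, call its value together with its distance the \emph{anchor} of the position. The window determines the anchor, because $m\ge D$.

The positions with anchor $(a,D)$ are exactly the cells at $a$. Since $m<2D$, they all have the window $(0^{m-D},a,0^{D-1})$. So they form one class, as on the board. Positions anchored at a smaller distance are fillers, so their classes have vote $0$. The only nonzero positions without an anchor are the first entries $a$ and their companions $-a$. Each of these follows $2D-1$ zeros. Hence they lie in one class, where their votes cancel. Thus every class of unanchored positions stays.
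\end{proof}

We take $D=m$. It remains to build a board that simulates $M$ and is clean at all times. Its components will occupy disjoint intervals of addresses.

\subsection{Springs and switches}

Fix an integer $w>1/(1-2c)$. A \emph{packet} is a group of $w$ riders with identical words. The next claim provides a class that moves when it is nudged and then moves back.

\begin{claim}\label{c-spring}
Let $d\in\{-1,1\}$ and let $B$ be a finite multiset of integers. There is a multiset $X$ of size $O(|B|+1)$, made of $B$, $-B$, and copies of $0$ and $-d$, that behaves as follows under rule~\eqref{e-rule}.
\begin{enumerate}
\item[(a)] $X$ stays, also when cells of total vote $0$ are added. If $c>0$ this is not a tie.
\item[(b)] $X$ moves by $d$ when $j$ cells of total vote $-dV$ are added, provided $V\ge w$ and $j\le2V$. It also moves by $d$ when $w$ cells of value $d$ are removed.
\item[(c)] The shifted multiset $X+d$ moves by $-d$, also when at most $w$ cells, each with $|\phi|\le2$, are added or removed.
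\end{enumerate}
\end{claim}
\begin{proof}
Let $N$ be the least integer with $(1-2c)N>2|B|+3w$, and let $\sigma=\max(0,\lceil cN\rceil-1)$. Then $cN-1\le\sigma\le cN$, and $\sigma<cN$ if $c>0$. Let $X$ consist of $B$, $-B$, $\sigma$ copies of $-d$, and $Z=N-\sigma-2|B|$ zeros. It has size $N$ and vote $-d\sigma$. This gives (a).

For (b), in the first case $\sigma+V-c(N+j)\ge(1-2c)V-1>0$. In the second case $\sigma+w>cN\ge c(N-w)$.

For (c), $\phi$ is odd and nondecreasing, so $d\,(\phi(b+d)+\phi(-b+d))\ge0$ for each $b\in B$. The copies of $-d$ have become $0$, and the zeros have become $d$. So $d$ times the vote is at least
$$Z-2w\ \ge\ (1-c)N-2|B|-2w\ >\ c(N+w).\qedhere$$
\end{proof}

A \emph{spring} with \emph{direction} $d$ and \emph{load} $B$ is an address whose residents are the multiset $X\setminus B$. The load lists the other cells that we normally expect there. The spring is \emph{at rest} when its residents and pointers have their original values, and \emph{displaced} when they have been shifted by $d$. Each rider that it carries is at some address, its \emph{home}, when the spring is at rest. When the spring is displaced, the rider is \emph{sent} to its \emph{target}, which is its home plus $d$.

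A \emph{switch} $v$ is a spring, of some direction $d$, together with a spring of direction $-d$ at an adjacent address, called its \emph{lobby}. It has one or more \emph{blockers}. These are packets of value $d$ whose home is the lobby and whose target is the switch. We write $\lambda(v)\in\{-1,1\}$ for the address of the switch minus that of its lobby. We may choose $\lambda(v)$ freely, but every carrier of a blocker of $v$ must then have direction $\lambda(v)$. The load of the switch consists of the pointers of the riders it carries and of one blocker. The load of the lobby consists of all the blockers but one.

\begin{claim}\label{c-switch}
Suppose that a switch and its lobby are at rest and its blockers have their original values. If exactly one blocker is at the switch, both classes stay. If none is, both become displaced. If in the next round again no blocker is at the switch, both return to rest and all blockers regain their original values.
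\end{claim}
\begin{proof}
With one blocker at the switch, each spring has exactly its load, and Claim~\ref{c-spring}(a) applies. With none, the switch lacks $w$ cells of value $d$, and the lobby, whose direction is $-d$, has $w$ extra cells of value $d$. Both move by (b), and both move back by (c). The blockers spend these two rounds in the lobby, so their shifts cancel.
\end{proof}

\subsection{Registers}

A register has a varying sign, so we cannot keep it in a finely balanced class. We keep it in a class that oscillates regardless of its vote.

A \emph{clock} with first move $\delta\in\{-1,1\}$ is an address with $N$ residents of value $0$ and $N$ of value $-\delta$, where $N$ is the least integer with $(1-2c)N>11w$. Suppose that it never contains more than $3w$ other cells, each with $|\phi|\le3$. Since $N-9w>c(2N+3w)$, the residents decide every move. Thus the clock moves by $\delta$ in even rounds and by $-\delta$ in odd rounds.

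A \emph{station} of direction $d$ occupies five consecutive addresses. The middle three are, in increasing order, a clock $K$ with first move $d$, a spring of direction $d$ called the \emph{sensor}, and a clock $K'$ with first move $-d$. The outer two are reserved for Section~\ref{s-halt}. The load of the sensor consists of the pointers of the riders it carries. Three groups of riders have the sensor as their target, and each group is carried by a switch of its own:
\begin{center}
\begin{tabular}{lcccc}
 & packets & home & direction of carrier & value\\ \hline
\emph{counter} & $1$ & $K$ & $+1$ & $2n$\\
\emph{escort} & $1$ & $K$ & $+1$ & $-1-d$\\
\emph{driver} & $3$ & $K'$ & $-1$ & $-d$
\end{tabular}
\end{center}
The station \emph{holds $n$} at an even time if the sensor is at rest and these riders are at home with the values shown. If nothing is sent, it holds $n$ again two rounds later. We say that $n$ \emph{fires} the station if $d=-1$ and $n>0$, or if $d=1$ and $n=0$.

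\begin{claim}\label{c-station}
Let a station hold $n\ge0$ at an even time, which we renumber $0$. For the dollar payoff assume that $n$, and $n+\epsilon$ below, lie in $\{0,1\}$. In each of the following routines, riders are at home except as stated.
\begin{itemize}
\item \emph{Update by $\epsilon=\pm1$, where $n+\epsilon\ge0$.} Send the driver at time $1$. Send the counter at time $1$ if $\epsilon=d$, and at time $2$ if $\epsilon=-d$. Then the sensor is displaced at time $2$ only, and the station holds $n+\epsilon$ at time $4$.
\item \emph{Test.} Send the counter and the escort at time $2$. If $n$ does not fire the station, send them again at time $5$. Then the sensor is displaced at time $3$ if $n$ fires the station, and it is at rest in all other cases. The station holds $n$ at time $6$.
\end{itemize}
\end{claim}
\begin{proof}
\emph{Update.} At time $1$ the driver has value $-2d$ and the counter has value $2n+d$. At most $4w$ riders are at the sensor. Their vote is $-dV$ with $V\ge w(3\phi(2)-\phi(3))\ge2w$. By Claim~\ref{c-spring}(b) the sensor moves by $d$ in round $1$, and by (c) it moves by $-d$ in round $2$. The driver receives the shift $d$, as it would have at home. If the counter is sent at time $1$, it receives $d$ in place of $-d$. If it is sent at time $2$, it receives $-d$ in place of $d$. In both cases its net change is $2\epsilon$.

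\emph{Test.} At time $2$ there are $2w$ riders at the sensor. Their vote is $w\phi(2n)$ if $d=-1$, and $w(\phi(2n)-\phi(2))$ if $d=1$. If $n$ fires the station, this equals $-dV$ with $V\ge w$. Then the sensor moves by $d$ and returns in the next round, and the riders receive the same shift as they would have at home.

Otherwise the vote is $0$ and the sensor stays. The riders come home at time $3$ with values $2n$ and $-1-d$. The clock shifts them by $-d$ and then by $d$, so they have these values again at time $5$. At the sensor their vote is again $0$, so they still have these values at time $6$.

In both routines every rider has $|\phi|\le3$ throughout, as the clocks require.
\end{proof}

\subsection{The program}

For each test instruction of $M$ we create two stations, one of each direction. Both will hold the content of the tested register, so exactly one of them fires. The set $I_R$ consists of the positions of the counters of all stations for $R$.

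Next we expand the program into a graph of \emph{states}, each lasting one round.
\begin{itemize}
\item An update of $R$ becomes a path that runs the update routine on each station for $R$ in turn. Each routine has four states, numbered $0$ to $3$.
\item A test becomes a path of states $0,1,2,3$ that branches into a path $4_{>},5_{>}$ and a path $4_{=},5_{=}$, for the outcomes positive and zero. State $2$ sends the counters and escorts of both stations of the test. State $5_>$ sends those of the station of direction $+1$, and state $5_=$ sends those of the other.
\item The halt instruction becomes a single \emph{final} state, which sends no counter, escort, or driver and has no successor.
\end{itemize}
The end of each path leads to the first state of the appropriate next instruction. All routines have even length, so each begins at an even time.

For each state $q$ we create two switches $q^{+1}$ and $q^{-1}$, of directions $+1$ and $-1$. Let $F(q)$ consist of these two and of the carriers of the counters, escorts, and drivers that $q$ sends. By inspection, $F(q)$ and $F(q')$ are disjoint whenever $q'$ is a successor of $q$.

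We now assign the blockers. In each test, the sensor of direction $-1$ carries a blocker for each of the two switches of $4_=$. The sensor of direction $+1$ does the same for $4_>$. Accordingly we set $\lambda(v)=-1$ for the switches of the states $4_=$, and $\lambda(v)=1$ for all other switches. For every state $q$ and every switch $v$, the switch $q^{\lambda(v)}$ carries a blocker for $v$, except when
\begin{enumerate}
\item[(E1)] $v\in F(q)$, or $v\in F(q')$ for a successor $q'$ of $q$; or
\item[(E2)] $q$ is state $2$ of an update routine, and the sensor of that station carries a blocker for $v$.
\end{enumerate}
Each switch gets one more blocker in Section~\ref{s-halt}. Nothing added there moves or is sent before the final state.

The board is \emph{in state $q$} if the switches in $F(q)$ and their lobbies are displaced, with their blockers shifted along with the lobbies, while all other switches, lobbies, and blockers have their original values. We start the board in the first state of the program, with each station holding the initial content of its register.

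\begin{claim}\label{c-control}
Until it reaches the final state, the board passes, one state per round, through the states given by the computation of $M$. At the start of each instruction, every station holds the current content of its register.
\end{claim}
\begin{proof}
We use induction on time. Suppose that the board has followed the computation so far and is in a nonfinal state $q$. Let $q'$ be the correct next state. The stations have so far been operated as in Claim~\ref{c-station}. Hence there are three cases.

If $q$ is state $2$ of an update routine, exactly one sensor is displaced. It supplies exactly the blockers omitted under (E2). These belong to switches outside $F(q)\cup F(q')$.

If $q$ is state $3$ of a test, the only displaced sensor is that of the station that fires. It blocks the two switches of the wrong successor $q''$. These make up $F(q'')$, and they were omitted under (E1).

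In any other state, no sensor is displaced and $q'$ is the only successor.

So in every case the switches in $F(q)\cup F(q')$ have no blocker at their address, and every other switch has exactly one. By Claim~\ref{c-switch}, those in $F(q)$ return to rest, those in $F(q')$ become displaced, and the others stay. The board is now in state $q'$. The statement about the stations follows from Claim~\ref{c-station}.
\end{proof}

\subsection{Halting}\label{s-halt}

For the market to become efficient, every class must stay. So the final state must block all the switches permanently and stop all the clocks. We use two more components.

A \emph{depot} is an address that is the home of $k$ riders with a common value $u$ and a common carrier, and that has $k$ residents of value $-u$. While the riders are at home, its vote is $0$. While they are away, the residents move toward $0$ by one per round, and then stay.

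A \emph{latch} is an address that contains the pointers of the riders it carries and, for each pointer $\pi$, one resident $-\pi$. Its vote is $0$. We create one latch for each direction $d=\pm1$, and we reserve the two addresses next to it. As with a spring, its riders are sent when it is shifted by $d$. The latches carry the following riders.
\begin{itemize}
\item For each switch $v$, the latch of direction $\lambda(v)$ carries a blocker for $v$.
\item For each clock, let $V$ be its vote one round after its station holds $0$, with nothing sent. The reserved address next to the clock is a depot with $|V|$ riders of value $-\sign V$. Their target is the clock, and they are carried by the latch of the required direction.
\item For the dollar payoff only, the latch of direction $d$ carries additional riders of value $-4d$, equal in number to all its other riders. Their home is a depot at the address of the latch minus $d$, so their target is the latch itself.
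\end{itemize}
Let $P$ be the total number of pointers at the latch of direction $d$. At the address of this latch plus $d$ we put a depot with $2P$ riders of value $-d$. They are carried by the switch $q^{-d}$ of the final state $q$, so their target is the latch.

\begin{proof}[Proof of Theorem~\ref{t-sim}]
Before the final state, all depots and latches have vote $0$, so Claim~\ref{c-control} applies. The clocks move in every round up to and including that of the final state. Each instruction takes at least four and at most $O(|M|)$ rounds. This gives (i) and the second half of (ii), for the board.

Suppose that the final state is reached at time $T$. Then $T$ is even and all stations hold $0$. The two switches of the final state have no blocker, and every other switch has one. The latch of direction $d$ has $4P$ cells and vote $-2Pd$, so it moves by $d$. In the same round, the $2P$ riders that pushed it become $0$, and so do the residents of their depot.

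At time $T+1$ these riders are back in a depot that contains only zeros. All springs are at rest, and each switch has exactly one blocker, sent by a latch. Each clock has vote $0$. Each latch has vote $0$ as well: for the sign payoff no sign has changed, and for the dollar payoff the vote is $2Pd-4d\cdot P/2$. From now on only residents of depots move, and they are all $0$ by time $T+5$. In the resulting board every class stays. This board does not depend on the input. Let $y$ be its encoding, and let $x$ encode the initial board with all registers zero.

The board is always clean. Indeed, a pointer always equals the home or the target of its rider, and both are addresses. A resident that cancels a pointer is at least $9$, and every other last entry is at least $-4$. So Claim~\ref{c-board} transfers (i) and (ii) to the patterns. Every class that stays either has vote $0$ or is covered by Claim~\ref{c-spring}(a), which gives (iii).

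Finally, the sizes are not defined circularly. The clocks have constant size. The graph of states determines the blockers. The blockers and clocks determine the latches and depots. At that point all riders are known, and Claim~\ref{c-spring} supplies the residents of the springs. There are $O(|M|^2)$ states, switches, and addresses, and $O(|M|^4)$ words.
\end{proof}

\section{Market evolution in the long run}\label{s-long}

\subsection{Bubbles have no computable bound}

We begin with the first question of HLV, on the number of rounds between two patterns.

\begin{theorem}\label{t-bubble}
Fix the sign payoff, $m\ge1$, and a rational $c\in[0,1/2)$. There are a length $p$, patterns $x,y\in\mathbb Z^p$ with $y$ efficient, and a vector $e\in\{0,2\}^p$ such that the memory-$m$ evolutions of $x+ne$, for $n=0,1,2,\ldots$, satisfy the following.
\begin{enumerate}
\item[(i)] Each one either reaches $y$, or is never efficient and has unbounded returns.
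\item[(ii)] Deciding from $n$ which case holds is equivalent to the halting problem.
\item[(iii)] For every computable function $f$, there are infinitely many $n$ for which the evolution reaches $y$, but only after more than $f(n)$ rounds and after some return has exceeded $f(n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $M_0$ be a counter machine whose set $H$ of halting inputs is complete among the recursively enumerable sets. Form $M$ by adding a register that is incremented before each step of $M_0$ and emptied before halting. Apply Theorem~\ref{t-sim}, and let $e$ be twice the indicator vector of the positions of the input register.

The evolution of $x+ne$ reaches $y$ if $n\in H$ and is never efficient otherwise. If $M_0$ runs for at least $k$ steps, then the evolution is still inefficient at time $k$, and it contains a return of at least $2k$. This gives (i) and (ii). If (iii) failed, $M_0$ would halt within $f(n)$ steps for all but finitely many $n\in H$, and $H$ would be decidable.
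\end{proof}

Our construction uses exact equalities between returns, so one might expect noise to destroy it. Bounded noise does not, because an optimal trader filters it out. HLV allow random patterns, which are repeated independently, and they then measure gain in expectation. We likewise count orders in expectation.

\begin{claim}\label{c-noise}
Let $\xi_1,\ldots,\xi_p$ be independent, identically distributed, and symmetric, with $|\xi_i|<1/2$. If one round takes the integer pattern $x$ to $x'$, then it takes the random pattern $x+\xi$ to $x'+\xi$ almost surely. Moreover, $x+\xi$ is efficient if and only if $x$ is.
\end{claim}
\begin{proof}
For every integer $u$ we have $E\,\phi(u+\xi_i)=\phi(u)$, and the noise in a return is independent of its window. Let $C_W$ be the class of $x$ with window $W$, and let $\eta$ be a vector of $m$ independent noise terms. The gain of $s$ over $x+\xi$ is
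$$\sum_W E\big[\,s(W+\eta)\,\phi(C_W)-c\,|s(W+\eta)|\,|C_W|\,\big].$$
The ranges of $W+\eta$ for different $W$ are disjoint. So the expression can be maximized pointwise, and the maximizer with the fewest orders almost surely follows rule~\eqref{e-rule} for $x$.
\end{proof}

\subsection{Memories can interact in any way}

We turn to the other two questions. A \emph{population} is a multiset of $r$ memories. In each round, every member chooses the optimal strategy for its own memory on the current pattern, with ties resolved as before. Then the sum of their orders is subtracted. Summing the orders is the extension to simultaneous strategies that HLV propose.

The next theorem shows that more memory can either help or hurt, and that a mixed population need not behave like any of its parts. Informally, the market spends its first $2r$ rounds measuring its traders, and it then runs a program on the result.

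\begin{theorem}\label{t-pop}
Fix the sign payoff, a rational $c\in[0,1/2)$, and integers $D\ge2$ and $r\ge1$. Let $\mathcal P$ be the set of populations of $r$ memories from $\{D,\ldots,2D-1\}$. For every $\mathcal F\subseteq\mathcal P$ there is one integer pattern with the following behavior. Under each population in $\mathcal F$, it reaches a pattern that is efficient for memory $2D-1$. Under each population in $\mathcal P\setminus\mathcal F$, it is never efficient for any member, and its returns are unbounded.
\end{theorem}
\begin{proof}
For $D<j<2D$, let $N_j$ be the number of members with memory at least $j$. These numbers determine the population. Let $M$ be a machine with registers $R_j$ that, on input $R_j=r+1-N_j$, halts if the population is in $\mathcal F$ and otherwise increments a register forever. Build the board for $M$, putting before the first instruction a path of $2r$ states that send no counter, escort, or driver. Let the stations for each $R_j$ initially hold $r+1$. Encode the board with spacing $D$.

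For each station for $R_j$, let $g$ be the switch that carries its counter. Consider the entries of the encoding that equal the address of $g$ or of its lobby. The set of their positions does not change as the board runs. Replace the filler that lies $2D-j$ places after each of them by a \emph{marker} of value $2r$. Finally, multiply the whole pattern by $r$.

Scaling affects neither classes nor signs. So we may divide by $r$ again, and let each entry change by the \emph{average} of the moves prescribed by the $r$ members. We claim that at each time $t\le2r$ the pattern is the encoding of the board at time $t$, with two exceptions. The markers have value $2r-t$, and the counter of a station of direction $d$ for $R_j$ has value
\begin{equation}\label{e-load}
2(r+1)-\frac{N_j}{r}\,t+\Big(1-\frac{N_j}{r}\Big)\,d\cdot\mathbf 1[t\text{ is odd}].
\end{equation}
Assume this for some $t<2r$. The markers and the values~\eqref{e-load} are positive, so all anchors are as in Claim~\ref{c-board}. Positions that share an anchor with a marker are markers. Hence every member moves the markers by $-1$. The other fillers and the unanchored positions stay as before, since the first entries and their companions still follow $2D-1$ zeros.

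Now consider the cells at an address $a$. They all see the same fillers after $a$. A cell can see a marker before $a$ only if it is a rider carried by one of the switches $g$, that is, only if it belongs to the counter of a station for some $R_j$. That marker is at distance exactly $j$. So a member with memory less than $j$ puts the counter in the class of its clock and moves it with the clock. A member with memory at least $j$ puts the counter in a class of its own and moves it by $-1$. The clock makes its usual move with or without the counter, and all other classes of cells are those of the board. This proves the claim for $t+1$.

At time $2r$ the markers are zero, and by~\eqref{e-load} the stations for $R_j$ hold $r+1-N_j$. By Claim~\ref{c-board}, all members place the same orders from then on. So the market simulates $M$ as in Theorem~\ref{t-sim}. If $M$ halts, the last pattern is efficient for memory $2D-1$, again by Claim~\ref{c-board}. If not, every member moves the clocks in every round, and some counter grows without bound.
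\end{proof}

For example, there is a market that two memory-$2$ traders make efficient, and that two memory-$3$ traders make efficient, but that one trader of each kind inflate forever. With $r=1$, the memories in $\{D,\ldots,2D-1\}$ that lead to efficiency can form any subset.

\subsection{A cost of one half restores efficiency}

The condition $c<1/2$ cannot be relaxed. The proof is a potential argument. For the dollar payoff it is the standard one from boosting; see, for example, Trevisan, Tulsiani, and Vadhan (2009).

\begin{theorem}\label{t-cost}
Let $c\ge1/2$. Suppose that an integer pattern $x$ is evolved by a sequence of strategies, one at a time and of any memories, each with positive gain over the pattern it evolves. For the sign payoff, the sequence has length at most $\|x\|_1$, and no return exceeds $\|x\|_1$ in absolute value. For the dollar payoff, the corresponding bounds are $\|x\|_2^2$ and $\|x\|_2$. In particular, for every $m$ the memory-$m$ evolution is efficient within $\|x\|_1$, respectively $\|x\|_2^2$, rounds.
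\end{theorem}
\begin{proof}
For the sign payoff, suppose that among the nonzero orders $g$ have the sign of the return, $b$ have the opposite sign, and $z$ meet a zero return. Positive gain implies $g-b>(g+b+z)/2$, so $g>3b+z$. Since the returns are integers, the $\ell_1$ norm changes by $-g+b+z\le-1$.

For the dollar payoff, the squared $\ell_2$ norm changes by $-2\sum_i s_ix_i+\sum_i|s_i|$. This is an integer, and it is negative when the gain is positive.
\end{proof}

The threshold has an economic reading. An order moves the return by one unit. If this impact builds up linearly while the order is filled, the trader pays half a unit on average. So convergence on all integer patterns is guaranteed exactly when traders bear at least the average price impact of their own orders.

\subsection{Dollar profits}

Under the sign payoff, a strategy will bet against one huge return in order to win on a few small ones. Under the dollar payoff it will not. This limits the bubbles, but the long run remains intractable.

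\begin{theorem}\label{t-dollar}
Fix the dollar payoff, $m\ge1$, and a rational $c\in[0,1/2)$.
\begin{enumerate}
\item[(i)] In the evolution of $x\in\mathbb Z^p$, no return exceeds $\|x\|_2+(5p^{1+p/2})^p$ in absolute value.
\item[(ii)] Deciding whether an integer pattern ever becomes efficient is PSPACE-complete, whether its entries are written in binary or in unary.
\item[(iii)] For infinitely many $p$, some pattern of length $p$ with entries of size $p^{O(1)}$ becomes efficient, but only after $2^{p^{\Omega(1)}}$ rounds.
\end{enumerate}
\end{theorem}

Part (i) is an instance of the perceptron cycling theorem (Block and Levin, 1970; Amaldi and Hauser, 2005). We include a short proof of the bound we need.

\begin{proof}
(i) An optimal strategy has nonnegative gain. So each round has the form $z'=z+v$ with $v\in\{-1,0,1\}^p$ and $\langle z,v\rangle\le0$. Put $\rho=5p^{1+p/2}$, $L_0=0$, and $L_k=\rho^k$ for $k\ge1$. Using the Euclidean norm, define
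$$\Psi(z)=\max_U\big(\dist(z,U)^2+L_{\dim U}^2\big),$$
where $U$ ranges over the subspaces spanned by subsets of $\{-1,0,1\}^p$, including $\{0\}$. Since $\|z\|^2\le\Psi(z)\le\|z\|^2+\rho^{2p}$, it suffices to show that $\Psi(z')\le\Psi(z)$.

Let $U$ attain $\Psi(z')$, and let $k=\dim U$. We show that $\dist(z,U)\ge\dist(z',U)$. This is clear if $v\in U$. Otherwise let $v^\perp$ be the component of $v$ orthogonal to $U$. Its squared norm is a ratio of two Gram determinants of vectors in $\{-1,0,1\}^p$. The numerator is a positive integer, and the denominator is at most $p^k$ by Hadamard's inequality. So $\|v^\perp\|\ge p^{-p/2}$. Comparing $U$ with $U+\mathbb Rv$ in the maximum gives
$$|\langle z',v^\perp\rangle|\ \ge\ \|v^\perp\|\sqrt{L_{k+1}^2-L_k^2}\ \ge\ \tfrac12\,p^{-p/2}\rho^{k+1}\ >\ 2p\rho^k.$$
Comparing $U$ with $\{0\}$ shows that the projection $z'_U$ of $z'$ on $U$ has norm at most $L_k$. Hence
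$$\langle z',v^\perp\rangle=\langle z',v\rangle-\langle z'_U,v\rangle\le p+\sqrt p\,L_k\le2p\rho^k.$$
Together these force $\langle z',v^\perp\rangle<0$. Therefore
$$\dist(z,U)^2=\dist(z',U)^2-2\langle z',v^\perp\rangle+\|v^\perp\|^2\ \ge\ \dist(z',U)^2.$$

(ii) By (i), every pattern in the evolution can be written with polynomially many bits. So in polynomial space we can run the evolution until it is efficient or must have repeated a pattern.

For hardness, take a polynomial-space Turing machine with a binary tape, and an input. Build a counter machine with one register for each tape cell, keeping the state and the head position in the program. It writes the input, simulates each step by a test and at most one update, and halts if and only if the Turing machine accepts. It has polynomial size and its registers stay in $\{0,1\}$. Now apply Theorem~\ref{t-sim}, whose patterns have polynomially bounded entries.

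(iii) Apply Theorem~\ref{t-sim} to a machine with $O(k)$ instructions that counts through all $k$-bit strings, using one register per bit, and then halts.
\end{proof}

\section{Conclusion}\label{s-conc}

In the HLV model it is easy to check whether a given pattern is efficient, but no algorithm can tell whether optimal trading will make it so. Limiting the resources of each trader, even to a memory of one return, does not limit the computational power of the market they create. A transaction cost does limit it, and on integer patterns the transition occurs exactly at $c=1/2$.

Several questions remain. We do not know how long patterns with independently drawn entries typically evolve, or whether universality survives unbounded noise such as Gaussian noise. At $c=0$ our construction relies on traders abstaining at ties. Finally, Theorem~\ref{t-pop} covers memories within a factor of two of each other, and it would be interesting to remove this restriction.

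\section*{References}
\begin{description}
\item Amaldi, E. and R. Hauser, 2005, ``Boundedness Theorems for the Relaxation Method'', \textit{Mathematics of Operations Research} 30, 939--955.

\item Andrade, G., Frongillo, R. and G. Piliouras, 2023, ``No-Regret Learning in Games is Turing Complete'', \textit{ACM Conference on Economics and Computation}.

\item Aspnes, J., Fischer, D., Fischer, M., Kao, M. and A. Kumar, 2001, ``Towards Understanding the Predictability of Stock Markets from the Perspective of Computational Complexity'', \textit{ACM-SIAM Symposium on Discrete Algorithms}; arXiv:cs/0010021.

\item Berlekamp, E., Conway, J. and R. Guy, 1982, \textit{Winning Ways for Your Mathematical Plays}, Volume 2. London: Academic Press.

\item Block, H. and S. Levin, 1970, ``On the Boundedness of an Iterative Procedure for Solving a System of Linear Inequalities'', \textit{Proceedings of the American Mathematical Society} 26, 229--235.

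\item Fama, E., 1970, ``Efficient Capital Markets: A Review of Theory and Empirical Work'', \textit{Journal of Finance} 25, 383--417.

\item Farmer, D., 2002, ``Market Force, Ecology and Evolution'', \textit{Industrial and Corporate Change} 11, 895--953.

\item Hasanhodzic, J., Lo, A. and E. Viola, 2009, ``A Computational View of Market Efficiency'', arXiv:0908.4580.

\item Isasa Mart\'in, C., 2022, \textit{Computability-Based Analysis of Market Predictability}, Master's thesis, Universidad Complutense de Madrid.

\item Koiran, P., Cosnard, M. and M. Garzon, 1994, ``Computability with Low-Dimensional Dynamical Systems'', \textit{Theoretical Computer Science} 132, 113--128.

\item Maymin, P., 2011, ``Markets Are Efficient If and Only If P = NP'', \textit{Algorithmic Finance} 1, 1--11.

\item Minsky, M., 1967, \textit{Computation: Finite and Infinite Machines}. Englewood Cliffs, NJ: Prentice-Hall.

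\item Moore, C., 1990, ``Unpredictability and Undecidability in Dynamical Systems'', \textit{Physical Review Letters} 64, 2354--2357.

\item Samuelson, P., 1965, ``Proof that Properly Anticipated Prices Fluctuate Randomly'', \textit{Industrial Management Review} 6, 41--49.

\item Svozil, K., 2026, ``Computable Countermarkets and the Limits of Universal Trading'', arXiv:2604.13334.

\item Trevisan, L., Tulsiani, M. and S. Vadhan, 2009, ``Regularity, Boosting, and Efficiently Simulating Every High-Entropy Distribution'', \textit{IEEE Conference on Computational Complexity}, 126--136.

\item Weinberger, E., 2026, ``Pragmatic Information, Computation, and the Efficient Market Hypothesis'', arXiv:2608.28803.
\end{description}

\end{document}
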